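# Optimal Policies for Buying Samples of a Drifting State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that tracks a drifting Gaussian state by buying noisy samples, either at a unit price or from a budget that can be saved across rounds. For the priced problem, we prove that a single precision threshold is optimal when any number of samples may be offered in a round and both the supply and the sample qualities are random. The result covers convex nonincreasing losses of the precision and extends the two-action theorem of Dance and Silander in two directions that they left open. For the budgeted problem with whole samples, we show that buying each sample as soon as it is affordable is optimal for a random walk in any dimension, up to an additive constant at every horizon. Finally, we determine an optimal policy for the fixed-fee model of Immorlica, Kash, and Lucier, for which a 2-approximation was known.

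**Keywords:** data acquisition, learning under drift, Kalman filtering, restless bandits

## 1 Introduction

When the quantity being learned changes over time, old data lose their value and must be replaced. Fresh samples carry sensing, labeling, or purchase costs, so the learner has to decide when to acquire them and how many to acquire. The basic model of this decision is a Gaussian random walk with costly noisy observations, whose study goes back at least to Meier et al. [9].

The difficulty comes from indivisibility. If information can be bought in arbitrary amounts at a linear price, the learner can hold its posterior variance at a chosen level. Whole samples and fixed fees make the variance oscillate, and each purchase changes the timing of all later ones.

Two works mark the limits of what is known. Dance and Silander [3] proved that a threshold rule is optimal for a scalar state with two observation actions of known quality. They left open the cases of more than two actions, random observation quality, and a multidimensional state. Immorlica et al. [5] solved the scalar problem with a bankable budget and divisible samples. With a fixed fee for each round of sampling, they obtained a 2-approximation.

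We give exact answers in each of these directions. Our contributions are as follows.

- We prove that a threshold rule is optimal for sequential purchases with an arbitrary, possibly random, supply and random sample qualities. The threshold is determined by an explicit index. The proof uses only concavity and contraction of the precision update, so it also applies to other models of data depreciation.

- We prove that one schedule is optimal for buying whole samples of a random walk under a budget. The schedule does not depend on the dimension, the drift covariance, the observation noise, or the weights in the quadratic loss.

- We solve the fixed-fee problem of [5]. The optimal policy uses at most two sampling periods, which are consecutive integers, together with idle phases.

## 2 Related Work

### 2.1 Costly Observation of a Time Series

Le Ny et al. [7] obtained Whittle indices [12] for scalar Kalman filters in continuous time. The discrete-time theorem of [3] uses the combinatorics of Christoffel words and the fractional-linear form of the Kalman update. Leong et al. [8] give a threshold result for the variance loss with one scalar measurement per round that may be dropped. These results do not cover several purchases per round or general quality distributions.

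Our passage from a monotone index to an optimal policy follows the idea of Niño-Mora's verification theorem [11], which is also used in [3]. We prove the version needed here directly. Constructing a value function from its derivative along trajectories is a device used by Bousch [2] in ergodic optimization. The main new step is Lemma 3, which replaces the analysis of purchase sequences by a comparison argument.

### 2.2 Sampling under a Budget

The budget model, its outside option, and the use of on-off policies come from [5]. For multidimensional systems, Mo et al. [10] show that periodic sensor schedules approximate the optimal average cost, without identifying an optimal schedule.

Evenly spaced sequences are optimal in several queueing problems [1, 4] and for convex costs under the doubling map [6]. Those results rely on multimodularity or on linear dynamics. We assume neither.

## 3 Preliminaries

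### 3.1 Drift and Sampling Model

**Hidden state.** The state has a Gaussian prior and evolves as $X_t=rX_{t-1}+\mathcal N(0,\rho)$, where $r\ne0$ and $\rho>0$. A sample of *quality* $h$ is an observation $X_t+\mathcal N(0,1/h)$. A sample of quality zero carries no information.

**Offers and purchases.** In round $t\ge1$, the learner is offered $K_t\in\{0,1,\ldots,\infty\}$ samples. It buys a finite number $s_t\le K_t$ of them, one at a time, and learns each quality after paying. The supplies $K_t$ are i.i.d. The qualities are i.i.d. copies of a variable $h\ge0$ with $0<\mathbb Eh<\infty$, independent of the supplies.

**Precision and its evolution.** The posterior precision at the end of round $t$ is

$$
p_t=g(p_{t-1})+(\text{total quality bought in round }t),\qquad g(p)=\frac{p}{r^2+\rho p}. \tag{1}
$$

We call the precision at an intermediate point of a round the current *level*.

### 3.2 Problem Formulation

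**Priced problem.** Given a loss $\ell$, a price $\lambda>0$, and a discount factor $\beta\in(0,1)$, a nonanticipating policy $\pi$ started from $p_0=p$ has cost

$$
J_\lambda(\pi;p)=\mathbb E\Big[\sum_{t\ge0}\beta^t\ell(p_t)+\lambda\sum_{t\ge1}\beta^ts_t\Big]. \tag{2}
$$

Squared estimation error corresponds to $\ell(p)=1/p$.

**Budgeted problem.** Here the state is a random walk in $\mathbb R^d$ with increment covariance $Q\succ0$. Samples are in unlimited supply, and each has information matrix $M\succ0$. From any $P_0\succ0$, the precision matrix and the estimation loss are

$$
P_t=(P_{t-1}^{-1}+Q)^{-1}+s_tM,\qquad v_t=\operatorname{tr}(WP_t^{-1}), \tag{3}
$$

where $W\succeq0$. Given a budget $B>0$ per round and a fee $z\ge0$, a schedule is *feasible* if

$$
\mathrm{cost}_n:=\sum_{t=1}^n\big(s_t+z\mathbf 1\{s_t>0\}\big)\le Bn\qquad\text{for all }n. \tag{4}
$$

The objective is the long-run average of $\min\{v_t,c\}$, where $c\in(0,\infty]$ is the loss of an outside option. Our lower bounds hold for every feasible sequence, so they also cover adaptive and randomized policies. The case $d=1$ with real $s_t$ is the fixed-fee model of [5].

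## 4 Marginal Value Analysis

### 4.1 Assumptions

We analyze the priced problem for any pair $(g,\ell)$ with the following properties. The $t$-th iterate of $g$ is written $g^t$.

**Assumption 1 (Concave depreciation).** The map $g:(0,\infty)\to(0,\infty)$ is concave and continuously differentiable, with $0<g'<1$.

**Assumption 2 (Diminishing returns).** The loss $\ell:(0,\infty)\to[0,\infty)$ is convex, nonincreasing, and continuously differentiable.

**Assumption 3 (Finite loss without sampling).** $F(p):=\sum_{t\ge0}\beta^t\ell(g^t(p))$ is finite for every $p>0$.

The map in (1) satisfies Assumption 1 when $|r|\ge1$. For $|r|<1$, it does so after moving the origin to $(|r|-r^2)/\rho$, which lies below the stationary precision. A free observation in every round only adds a constant to $g$. Squared error satisfies Assumptions 2 and 3 when $\beta r^2<1$.

### 4.2 Monotonicity of the Sample Index

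For $\theta>0$, the *threshold policy* $\pi_\theta$ keeps buying while the level is below $\theta$ and offers remain. For its run from $p_0=p$, define

$$
f_\theta(p)=\mathbb E\sum_{t\ge0}\beta^t\ell(p_t),\qquad
n_\theta(p)=\mathbb E\sum_{t\ge1}\beta^ts_t,
$$

$$
q_\theta(p)=\mathbb E\sum_{t\ge0}\beta^t|\ell'(p_t)|\prod_{j<t}g'(p_j).
$$

Thus $q_\theta$ is the marginal value of initial precision when all purchases are held fixed. The *sample index* is

$$
\Lambda(\theta)=\mathbb E\int_\theta^{\theta+h}q_\theta(p)\,dp. \tag{5}
$$

Here and below, $h$ denotes a fresh quality. We also set

$$
U_\theta=f_\theta+\Lambda(\theta)n_\theta,\qquad
\Delta_\theta(p)=\Lambda(\theta)+\mathbb EU_\theta(p+h)-U_\theta(p).
$$

At price $\Lambda(\theta)$, the quantity $\Delta_\theta(p)$ is the change in total cost caused by one extra purchase at level $p$.

The first lemma shows that an extra purchase displaces at most one later purchase.

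**Lemma 1.** *The function $n_\theta$ is bounded and nonincreasing, and*

$$
w_\theta(p):=1+\mathbb En_\theta(p+h)-n_\theta(p)\ge1-\beta .
$$

*Proof.* See Appendix A. ∎

Both $f_\theta$ and $n_\theta$ can be discontinuous. At the price (5), their jumps cancel.

**Lemma 2.** *For all $p,p'>0$, we have $U_\theta(p)-U_\theta(p')=\int_p^{p'}q_\theta$. Consequently,*

$$
\Delta_\theta(p)=\int_\theta^p\big(q_\theta(x)-\mathbb Eq_\theta(x+h)\big)\,dx. \tag{6}
$$

*Proof.* See Appendix B. ∎

We need the sign of this integrand at only one point.

**Lemma 3.** *For every $\theta>0$, we have $q_\theta(\theta)\ge\mathbb Eq_\theta(\theta+h)$.*

*Proof.* See Appendix C. ∎

The idea is that if this inequality failed, crossing the threshold would make $q_\theta$ jump downward. The function $q_\theta$ would then be nonincreasing, which implies the inequality. Varying the threshold turns this local fact into a global one.

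**Theorem 1.** *Under Assumptions 1–3, the index $\Lambda$ is continuous and nonincreasing. Moreover,*

$$
\begin{aligned}
\Delta_\theta(p)&\le(1-\beta)\big(\Lambda(\theta)-\Lambda(p)\big)\le0&&\text{for }p\le\theta,\\
\Delta_\theta(p)&\ge(1-\beta)\big(\Lambda(\theta)-\Lambda(p)\big)\ge0&&\text{for }p\ge\theta.
\end{aligned}
$$

*Proof.* See Appendix D. ∎

## 5 Sampling Policies

### 5.1 Index Policy

> **Algorithm 1: Index policy at price $\lambda$**
>
> For $t=1,2,\ldots$:
> 1. Set $x=g(p_{t-1})$.
> 2. While an offer remains and $\Lambda(x)>\lambda$, buy a sample and add its quality to $x$.
> 3. Set $p_t=x$.

By Theorem 1, this is a threshold policy, possibly with threshold $0$ or $\infty$. The threshold does not depend on how many offers remain.

### 5.2 Budgeted Schedules

**Definition 1 (Even schedule).** The even schedule with rate $B$ buys $s_t=\lfloor Bt\rfloor-\lfloor B(t-1)\rfloor$ samples in round $t$.

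For the fixed-fee problem, take $d=1$ and choose units so that $M=W=1$ and $Q=\rho$. Define

$$
D(k,m)=\sqrt{\frac{\rho^2k^4}{4}+\frac{\rho k^3}{m}}-\frac{\rho k}{2},\qquad
\psi_k(\lambda)=\min_{m>0}\frac{D(k,m)+\lambda(m+z)}{k}, \tag{7}
$$

and let $\psi=\min_{k\in\{1,2,\ldots\}}\psi_k$. As shown in Appendix H, $D(k,m)$ is the steady-state loss per period when $m$ samples are bought every $k$ rounds.

**Lemma 4.** *The function $\psi(\lambda)-\lambda B$ has a maximizer $\lambda^\star>0$. The periods $k$ with $\psi_k(\lambda^\star)=\psi(\lambda^\star)$ consist of one integer or two consecutive integers. If $m_k$ is the minimizer in (7) at $\lambda^\star$, then $B$ is a convex combination of their spending rates $(m_k+z)/k$.*

*Proof.* See Appendix E. ∎

**Definition 2 (Two-period schedule).** For each period in Lemma 4, consider the schedule that buys $m_k$ samples in rounds $k,2k,\ldots$. If one of these has spending rate $B$, use it. Otherwise, let $\eta$ be the weight of the cheaper one in the convex combination. In epoch $j=1,2,\ldots$, run the cheaper schedule for $\lceil\eta j\rceil$ rounds and then the other for $\lfloor(1-\eta)j\rfloor$ rounds.

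Both definitions give feasible schedules, the first for $z=0$.

## 6 Performance Guarantees

### 6.1 Optimality under a Unit Price

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 minimizes (2) for every $\lambda>0$ and every initial precision.*

*Proof.* See Appendix F. ∎

**Remark 1.** Taking $K_t=1$ and constant $h$ gives the two-action model of [3]. Taking $K_t=K$ gives $K+1$ actions, and taking $h\in\{0,1\}$ models dropped measurements. With $K_t=1$, Theorems 1 and 2 identify $\Lambda$ as the Whittle index for every quality distribution with finite positive mean.

### 6.2 Optimality under a Budget

Below, $C$ denotes a constant that may depend on the instance, but not on the horizon or the schedule.

**Theorem 3 (Whole samples).** *Let $z=0$ and require integer $s_t$. In every dimension and for every $B>0$, there is a number $L(B)$ such that the even schedule satisfies $\sum_{t=1}^nv_t\le nL(B)+C$ for all $n$. Every feasible schedule satisfies $\sum_{t=1}^nv_t\ge nL(B)-C$ for all $n$.*

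*Proof.* See Appendix G. ∎

**Theorem 4 (Fixed fees).** *Let $d=1$ and $z\ge0$, and allow real $s_t\ge0$. In the units of (7), set*

$$
L(B)=\max_{\lambda>0}\big[\psi(\lambda)-\lambda B\big].
$$

*The two-period schedule satisfies $\sum_{t=1}^nv_t\le nL(B)+C\sqrt n$. Every feasible schedule satisfies $\sum_{t=1}^nv_t\ge nL(B)-C$.*

*Proof.* See Appendix H. ∎

**Theorem 5 (Outside option).** *In the setting of either Theorem 3 or Theorem 4, let $c<\infty$. The optimal long-run average of $\min\{v_t,c\}$ is*

$$
\min_{0<\varphi\le1}\big[\varphi L(B/\varphi)+(1-\varphi)c\big]. \tag{8}
$$

*For a minimizing $\varphi$, it is attained as follows. In epoch $j$, stay idle for $\lceil(1/\varphi-1)j\rceil$ rounds, and then run the first $j$ rounds of the optimal schedule for budget $B/\varphi$.*

*Proof.* See Appendix I. ∎

Theorems 4 and 5 together solve the fixed-fee problem of [5].

**Remark 2.** Theorem 3 does not extend to all linear systems. Suppose a planar state rotates by a quarter turn in each round and samples read only its first coordinate. At $B=1/2$, the even schedule never observes one direction, so its loss is unbounded. Repeating the pattern $0,0,1,1$ gives bounded loss.

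## 7 Conclusion

We have determined optimal policies for buying samples of a drifting Gaussian state in three settings. At a unit price, one threshold suffices even with multiple purchases, random supply, and random quality. Under a budget, the even schedule is optimal for whole samples of a random walk in any dimension. With fixed fees and divisible samples, two consecutive periods and idle phases suffice. Our results do not cover whole samples combined with a fixed fee, menus of differently priced sensors, or general matrix dynamics.

## A Proof of Lemma 1

In any round, $\pi_\theta$ buys at most the number of samples needed for their qualities to sum to $\theta$. Since $\Pr(h>0)>0$, this number has a geometric tail. Hence $n_\theta$ is bounded, uniformly over bounded $\theta$.

Couple two runs by giving them the same supplies and the same list of qualities $h_1,h_2,\ldots$. Put $H_j=h_1+\cdots+h_j$. Describe a run by $(S,Z)$, where $S$ counts the list entries used and $Z$ is $H_S$ minus the current level.

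Drift leaves $S$ unchanged and replaces $Z$ by

$$
H_S-g(H_S-Z). \tag{9}
$$

Purchasing leaves $Z$ unchanged and replaces $S$ by

$$
\min\big\{S+K_t,\ \max\{S,j(Z)\}\big\},\qquad j(Z)=\min\{j\ge0:H_j\ge\theta+Z\}.
$$

Since $0<g'<1$, both updates are nondecreasing in $S$ and $Z$. They therefore preserve the coordinatewise order between the runs.

Let $S_t(p)$ count the purchases in rounds $1,\ldots,t$ when starting from $p$. Then

$$
n_\theta(p)=(1-\beta)\sum_{t\ge1}\beta^t\,\mathbb ES_t(p).
$$

Comparing the initial states $(0,-p)$ and $(0,-p')$ shows that $n_\theta$ is nonincreasing. The state $(1,-p)$ has level $p+h_1$, so comparing it with $(0,-p)$ gives $\mathbb ES_t(p)\le1+\mathbb ES_t(p+h)$. Summing yields

$$
n_\theta(p)-\mathbb En_\theta(p+h)\le\beta, \tag{10}
$$

which proves the lemma. ∎

## B Proof of Lemma 2

We first record bounds used throughout. Under every policy, $p_t\ge g^t(p)$. Since $|\ell'|$ and $g'$ are nonincreasing, the series for $q_\theta(p)$ is dominated term by term by

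$$
\bar q(p)=-\sum_{t\ge0}\beta^t(\ell\circ g^t)'(p).
$$

Each $\ell\circ g^t$ is convex, nonnegative, and nonincreasing. Thus $\bar q$ is nonincreasing, $\bar q(p)\le2F(p/2)/p$, and $\int_p^{p'}\bar q=F(p)-F(p')$. Also, $f_\theta\le F$, and under every policy

$$
\beta^t\,\mathbb EF(p_t)\le\beta^tF(g^t(p))\to0. \tag{11}
$$

Under $\pi_\theta$, Wald's identity and $g(x)\le g(1)+x$ give $\mathbb Ep_t=O(t)$.

Suppose $\pi_\theta$ is at level $x$ with $k$ offers. Let $N_k(x)$ be the number it buys and $Y_k(x)$ its final level. For a number $a$ and a function $u$, define

$$
(\mathcal A_k^au)(x)=\mathbb E\big[aN_k(x)+u(Y_k(x))\big].
$$

Let $\mathcal A^a$ be the average of $\mathcal A^a_k$ over the supply distribution. We have $\mathcal A_0^au=u$ and, for $1\le k<\infty$,

$$
(\mathcal A_k^au)(x)=
\begin{cases}
u(x),&x\ge\theta,\\
a+\mathbb E(\mathcal A^a_{k-1}u)(x+h),&x<\theta.
\end{cases} \tag{12}
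$$

The functions to which we apply this operator grow at most linearly on each half-line $[x,\infty)$. Statements for $k=\infty$ then follow by dominated convergence. Conditioning on the first round gives

$$
q_\theta=|\ell'|+\beta g'\cdot(\mathcal A^0q_\theta)\circ g. \tag{13}
$$

Now let $u$ be an indefinite integral of $-q_\theta$ and put $a=\Lambda(\theta)$. By (5),

$$
u(\theta)=a+\mathbb Eu(\theta+h). \tag{14}
$$

We claim that $\mathcal A_k^au$ is an indefinite integral of $-\mathcal A_k^0q_\theta$. On each side of $\theta$, this follows from (12), induction on $k$, and Fubini's theorem. The left limit at $\theta$ is $a+\mathbb Eu(\theta+h)$, which equals $u(\theta)$ by (14). This proves the claim.

By (13) and a change of variables, $u-\ell-\beta(\mathcal A^au)\circ g$ is constant. Since $\beta<1$, we can choose the additive constant in $u$ so that

$$
u=\ell+\beta(\mathcal A^au)\circ g.
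$$

Iterate this identity along $\pi_\theta$. The remainder $\beta^t\mathbb Eu(p_t)$ tends to zero, because $|u(p)|\le C(1+p)+F(p)$. Hence $u=f_\theta+an_\theta=U_\theta$. Equation (14) says that $\Delta_\theta(\theta)=0$, and (6) follows. ∎

## C Proof of Lemma 3

Put $b=\sqrt\beta$. Let $\nu$ be the expected purchase count of $\pi_\theta$ discounted by $b$ in place of $\beta$, so that $\nu=b(\mathcal A^1\nu)\circ g$. Write

$$
\delta(u)=u(\theta)-\mathbb Eu(\theta+h).
$$

Appendix A applies to any discount factor. Thus $\nu$ is bounded and nonincreasing, and $\delta(\nu)\le b$ by (10).

For $a\ge0$, call $u$ *$a$-controlled* if $u\ge0$ and $u+a\nu$ is nonincreasing. Define

$$
\mathcal Tu=|\ell'|+\beta g'\cdot(\mathcal A^0u)\circ g.
$$

**Claim.** *If $u$ is $a$-controlled and $\delta(u)\le(1-b)a$, then $\mathcal Tu$ is $ba$-controlled.*

The function $\chi=u+a\nu$ is nonincreasing and satisfies $\chi(\theta)\le a+\mathbb E\chi(\theta+h)$. By induction in (12), every $\mathcal A_k^a\chi$ is nonincreasing. Indeed, it is nonincreasing on each side of $\theta$, and for $k\ge1$ its values below $\theta$ are at least $a+\mathbb E\chi(\theta+h)\ge\chi(\theta)$.

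Therefore $\mathcal A^a\chi=\mathcal A^0u+a\mathcal A^1\nu$ is nonincreasing. Setting $G=(\mathcal A^0u)\circ g\ge0$, we obtain for $p<p'$

$$
G(p')-G(p)\le\frac ab\big(\nu(p)-\nu(p')\big),
$$

and the right side is nonnegative. Since $|\ell'|$ and $g'$ are nonincreasing and $g'<1$,

$$
\mathcal Tu(p')-\mathcal Tu(p)\le\beta g'(p')\big(G(p')-G(p)\big)\le ba\big(\nu(p)-\nu(p')\big).
$$

This proves the claim.

The iterates $u_j=\mathcal T^j0$ increase to $q_\theta$ and satisfy $\delta(u_j)\le q_\theta(\theta)$. Put $a_0=q_\theta(\theta)/(1-b)$. A $ba_0$-controlled function is also $a_0$-controlled, so the claim shows inductively that every $u_j$ is $a_0$-controlled. The same holds for the limit $q_\theta$.

Suppose that $\delta(q_\theta)<0$. Since $q_\theta=\mathcal Tq_\theta$, repeated use of the claim shows that $q_\theta$ is $b^ja_0$-controlled for every $j$. Letting $j\to\infty$, we find that $q_\theta$ is nonincreasing. Then $\delta(q_\theta)\ge0$, a contradiction. ∎

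## D Proof of Theorem 1

All thresholds below lie in a fixed compact subinterval of $(0,\infty)$, and constants are uniform over that interval.

### D.1 Comparing two thresholds

Let $\theta'=\theta+\varepsilon$ with $\varepsilon>0$. From a given level, $\pi_{\theta'}$ first makes the purchases that $\pi_\theta$ would make. It may then make *extra* purchases at levels in $[\theta,\theta')$.

Fix $\lambda$ and put $V=f_\theta+\lambda n_\theta$, so that $V=\ell+\beta(\mathcal A^\lambda V)\circ g$. Telescoping along the run of $\pi_{\theta'}$ from $p$, and using (11), gives

$$
(f_{\theta'}+\lambda n_{\theta'})(p)-V(p)
=\mathbb E\sum_{\text{extra}}\beta^t\big[\lambda+\mathbb E_hV(x+h)-V(x)\big]. \tag{15}
$$

Here $t$ and $x$ are the round and the level of an extra purchase.

Let $e(p)=\mathbb E\sum_{\text{extra}}\beta^t$, which is uniformly bounded. Comparing the coefficients of $\lambda$ in (15) and applying Lemma 1 gives

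$$
(1-\beta)e(p)\le n_{\theta'}(p)-n_\theta(p). \tag{16}
$$

Let $R(p)$ be the value of (15) at $\lambda=\Lambda(\theta)$. Each bracket then equals $\Delta_\theta(x)$, so (6) yields

$$
|R(p)|\le\bar q(\theta)\,\varepsilon\,e(p). \tag{17}
$$

Since $U_{\theta'}=U_\theta+R+(\Lambda(\theta')-\Lambda(\theta))n_{\theta'}$, we have

$$
\Delta_{\theta'}(p)-\Delta_\theta(p)
=\big(\Lambda(\theta')-\Lambda(\theta)\big)w_{\theta'}(p)+\mathbb ER(p+h)-R(p). \tag{18}
$$

### D.2 Monotonicity of the index

Take $p=\theta'$ in (18). Since $\Delta_{\theta'}(\theta')=0$,

$$
\big(\Lambda(\theta')-\Lambda(\theta)\big)w_{\theta'}(\theta')
=-\Delta_\theta(\theta')+R(\theta')-\mathbb ER(\theta'+h). \tag{19}
$$

The right side is $O(\varepsilon)$ by (6) and (17). By Lemma 1, $\Lambda$ is locally Lipschitz.

Call $\theta$ *regular* if, almost surely, the runs of $\pi_\theta$ from $\theta$ and from $\theta+h$ never have level exactly $\theta$ during rounds $t\ge1$. Fix a realization of all qualities. Every such level has the form $\Phi(\theta)$, where $\Phi$ is one of countably many compositions of $g$ and translations, with at least one factor $g$. Since $\Phi'<1$, each equation $\Phi(\theta)=\theta$ has at most one solution. By Fubini's theorem, almost every $\theta$ is regular.

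Fix a regular $\theta$ and a finite horizon. Almost surely, once $\varepsilon$ is small enough, moving these starting points and the threshold by at most $\varepsilon$ changes no purchase within the horizon. No extra purchase occurs within the horizon either. Purchase counts per round have uniformly geometric tails, and the terms of $q_\theta$ are dominated as in Appendix B. Thus, as $\varepsilon\downarrow0$,

$$
e(\theta')+\mathbb Ee(\theta'+h)\to0,
$$

$$
q_\theta(\theta')-\mathbb Eq_\theta(\theta'+h)\to q_\theta(\theta)-\mathbb Eq_\theta(\theta+h).
$$

By (6) and (17), the right side of (19) is therefore

$$
-\varepsilon\big(q_\theta(\theta)-\mathbb Eq_\theta(\theta+h)\big)+o(\varepsilon).
$$

Lemmas 1 and 3 now give $\Lambda'\le0$ almost everywhere. A locally Lipschitz function with this property is nonincreasing.

### D.3 Sign of the marginal cost

Fix $p$ and $\theta_1<\theta_2$, and sum (18) over a partition of $[\theta_1,\theta_2]$ with mesh $\varepsilon$. By (16) and (17), the terms involving $R$ sum to $O(\varepsilon)$, because the increments of $n_\theta$ telescope. The increments of $\Lambda$ are nonpositive, and $w\ge1-\beta$. Letting the mesh tend to zero gives

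$$
\Delta_{\theta_2}(p)-\Delta_{\theta_1}(p)\le(1-\beta)\big(\Lambda(\theta_2)-\Lambda(\theta_1)\big).
$$

Choose $\{\theta_1,\theta_2\}=\{p,\theta\}$ and use $\Delta_p(p)=0$. ∎

## E Proof of Lemma 4

For real $k,m>0$, the quantity $D(k,m)+\rho k/2$ is the Euclidean norm of

$$
\big(\rho k^2/2,\ \sqrt\rho\,k^{3/2}m^{-1/2}\big).
$$

Both coordinates are positive and jointly convex. The first is strictly convex in $k$, and the second is strictly convex in $m$. Hence $D$ is strictly convex.

For $\lambda>0$, the objective in (7) diverges as $m\to0$ and as $m\to\infty$, so its minimizer exists and is unique. It follows that $\psi_k$ is concave and differentiable, with derivative $(m_k+z)/k$. It also follows that $k\mapsto k\psi_k(\lambda)$ is strictly convex.

Since $\psi_k\ge\rho(k-1)/2$, only finitely many periods matter when $\lambda$ is bounded. Taking $m=1$ and $k$ large shows that $\psi(\lambda)/\lambda\to0$ as $\lambda\to\infty$.

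As $\lambda\downarrow0$, we have $\psi(\lambda)\to0$ and $\psi(\lambda)/\lambda\to\infty$. Indeed, $D(1,m)$ is positive and decreases to zero, while $\psi_k\ge\rho/2$ for $k\ge2$. Thus $\psi(\lambda)-\lambda B$ has a maximizer $\lambda^\star>0$.

The one-sided derivatives of $\psi$ at $\lambda^\star$ enclose $B$. They are the smallest and largest spending rates among the minimizing periods. Finally, $k\psi_k(\lambda^\star)-k\psi(\lambda^\star)$ is strictly convex in $k$ and nonnegative on the positive integers. Its zeros there are one integer or two consecutive integers. ∎

## F Proof of Theorem 2

It suffices to compare with policies $\pi$ whose expected discounted purchase count $n(\pi)$ is finite.

First fix $\theta$ and use the price $\Lambda(\theta)$. In a round starting at level $x$, let $x_j=x+h_1+\cdots+h_j$ be the level after $j$ purchases. Each decision precedes the corresponding quality, so any rule that buys $s$ samples satisfies

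$$
\mathbb E\big[\Lambda(\theta)s+U_\theta(x_s)\big]=U_\theta(x)+\mathbb E\sum_{j<s}\Delta_\theta(x_j).
$$

The levels $x_j$ are nondecreasing. By Theorem 1, the summands are nonpositive below $\theta$ and nonnegative from $\theta$ onward. Thus $\pi_\theta$ minimizes the sum on every path, and

$$
U_\theta(p)=\ell(p)+\beta\min\mathbb E\big[\Lambda(\theta)s_1+U_\theta(p_1)\big], \tag{20}
$$

where the minimum is over all purchasing rules for one round. Iterate (20) along $\pi$. Since $0\le U_\theta\le F+C$, the remainder vanishes by (11). Hence

$$
J_{\Lambda(\theta)}(\pi;p)\ge U_\theta(p). \tag{21}
$$

If $\{x:\Lambda(x)>\lambda\}=(0,\theta)$ with $0<\theta<\infty$, then $\Lambda(\theta)=\lambda$ by continuity, and (21) proves the theorem. Two cases remain.

*The set is empty.* Then $J_\lambda(\pi;p)\ge f_\theta(p)$ for every $\theta$. As $\theta\downarrow0$, the right side tends to $F(p)$, the cost of never buying.

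*The set is $(0,\infty)$.* Applying (21) to the policy that never buys gives $\lambda n_\theta(p)\le F(p)$ for every $\theta$. By Fatou's lemma, $\mathbb EK_1<\infty$. Every policy then has $n(\pi)\le\bar n:=\beta\,\mathbb EK_1/(1-\beta)$, so

$$
J_\lambda(\pi;p)\ge f_\theta(p)+\Lambda(\theta)n_\theta(p)-\big(\Lambda(\theta)-\lambda\big)\bar n.
$$

As $\theta\to\infty$, the index stays bounded and $n_\theta(p)\to\bar n$. By dominated convergence, the right side tends to the cost of buying every offered sample. ∎

## G Proof of Theorem 3

We prove that, for some $\lambda\ge0$, every schedule, feasible or not, satisfies

$$
\sum_{t=1}^nv_t\ge nL(B)+\lambda\,(Bn-\mathrm{cost}_n)-C. \tag{22}
$$

We first treat the scalar case $g(p)=p/(1+\rho p)$ and $\ell(p)=1/p$, with $h=1$ and $K_t=\infty$.

### G.1 The even schedule has an orbit in a unit interval

For $\omega\in[0,1)$ and $t\in\mathbb Z$, let $S_t^\omega=\lfloor Bt+\omega\rfloor$. Start at time $-N$ with precision $1$, and buy $S_t^\omega-S_{t-1}^\omega$ samples in round $t$.

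Purchases occur at least once every $\lceil1/B\rceil$ rounds and have size at most $\lceil B\rceil$. The precision therefore stays in a compact subinterval of $(0,\infty)$ that does not depend on $N$ or $\omega$. On that interval, $g$ is a strict contraction. As $N\to\infty$, the precision at time $0$ converges to a limit $\Gamma(\omega)$.

For $\omega\le\omega'$, we have $S_t^\omega\le S_t^{\omega'}\le S_t^\omega+1$. The variables $Z_t=S_t-p_t$ satisfy the same inequalities at time $-N$. They evolve by (9), which is monotone in $(S,Z)$ and commutes with adding $1$ to both. The inequalities therefore persist. Since $S_0^\omega=S_0^{\omega'}=0$,

$$
0\le\Gamma(\omega)-\Gamma(\omega')\le1.
$$

Put $\theta=\inf\Gamma>0$. The sequence $p_t^\star=\Gamma(Bt\bmod1)$ is an orbit of the even schedule and lies in $[\theta,\theta+1]$. Every other orbit of that schedule approaches it geometrically.

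### G.2 Removing the discount

Keep $\theta$ fixed and let $\beta\uparrow1$. Under $\pi_\theta$, we have $p_t\ge\theta$ for $t\ge1$. Hence $q_\theta(p)$ increases to a limit that is at most

$$
|\ell'(p)|+\frac{|\ell'(\theta)|}{1-g'(\theta)}.
$$

By (5) and Lemma 2, $\Lambda(\theta)$ converges to some $\lambda$, and $U_\theta-U_\theta(\theta)$ converges to a nonincreasing function $V$. They satisfy $V(\theta)=0$ and $V(\theta+1)=-\lambda$.

Equality in (20) at the threshold action shows that $(1-\beta)U_\theta(\theta)$ converges to some $\kappa\ge0$. In the limit,

$$
\kappa+V(p)\le\ell(p)+\lambda s+V(g(p)+s)\qquad(s=0,1,\ldots). \tag{23}
$$

Equality holds for the threshold action. Since $\lambda+V(\theta+1)=V(\theta)$, equality also holds whenever $g(p)+s\in[\theta,\theta+1]$.

Summing this equality along $p_t^\star$ shows that the even schedule has total loss $n(\kappa-\lambda B)+O(1)$. Set $L(B)=\kappa-\lambda B$.

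Taking $s=\lceil\theta\rceil$ in (23) gives $V(p)\le\ell(p)+\lambda\lceil\theta\rceil$. Summing (23) along an arbitrary schedule then yields

$$
n\kappa+V(p_0)\le\sum_{t=0}^n\ell(p_t)+\lambda\,\mathrm{cost}_n+\lambda\lceil\theta\rceil,
$$

which is (22).

### G.3 Higher dimensions

A linear change of coordinates makes $M=I$ and $Q=\operatorname{diag}(\rho_1,\ldots,\rho_d)$, and keeps $W\succeq0$. If $P_0$ is diagonal, then (3) consists of $d$ scalar recursions driven by the same schedule, and

$$
v_t=\sum_{j=1}^d\frac{W_{jj}}{p_{j,t}}.
$$

The even schedule does not depend on $\rho_j$. We can therefore add the scalar upper and lower bounds with weights $W_{jj}\ge0$.

A general $P_0$ lies between two positive multiples of $I$. The update (3) preserves the semidefinite order, and the scalar values of $L(B)$ and $\lambda$ do not depend on the initial precision. Both bounds follow by comparison. ∎

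## H Proof of Theorem 4

Consider a block of $k$ rounds with no purchase after its first round. If the variance at the end of that first round is $v$, the block's loss is $kv+\rho k(k-1)/2$. The precision lost to drift before the next block's purchase is

$$
m=\frac1v-\frac1{v+k\rho}.
$$

Solving for $v$ gives $v=\sqrt{k^2\rho^2/4+k\rho/m}-k\rho/2$. The block's loss is therefore exactly $D(k,m)$.

Partition rounds $1,\ldots,n$ by starting a block at round $1$ and at each later purchase. Let $(k_i,m_i)$ describe block $i$. The precision losses telescope:

$$
\sum_im_i=\sum_{t=1}^ns_t+g(p_0)-g(p_n).
$$

Thus $\sum_i(m_i+z)\le\mathrm{cost}_n+p_0+z$. By (7),

$$
\sum_{t=1}^nv_t=\sum_iD(k_i,m_i)\ge n\psi(\lambda^\star)-\lambda^\star(\mathrm{cost}_n+p_0+z).
$$

This is (22) with $\lambda=\lambda^\star$, and it proves the lower bound.

If $m_k$ samples are bought every $k$ rounds, the precision converges geometrically to a cycle that loses $m_k$ per period. For a period in Lemma 4, the average loss of this cycle is

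$$
\frac{D(k,m_k)}k=\psi(\lambda^\star)-\lambda^\star\,\frac{m_k+z}{k}.
$$

The mixture in Definition 2 has spending rate $B$, so its average loss is $L(B)$.

There are $O(\sqrt n)$ switches in $n$ rounds. Purchase sizes take at most two positive values and the gaps between purchases are bounded, so the precision stays in a compact subinterval of $(0,\infty)$. By contraction, each switch adds $O(1)$ loss. ∎

## I Proof of Theorem 5

In both settings, (22) holds for every budget. Applying it to optimal schedules for other budgets shows that $L$ has a supporting line at every point. Hence $L$ is convex and continuous. Buying $\lfloor B-z\rfloor$ samples in every round shows that $L(B)\to0$ as $B\to\infty$. The objective in (8) is therefore below $c$ for small $\varphi$ and tends to $c$ as $\varphi\downarrow0$, so its minimum is attained.

**Lower bound.** Take the first $n$ rounds of a feasible schedule and keep the $k$ rounds with $v_t<c$. Delete the others. Move their purchases to the next kept round, and discard purchases made after the last kept round.

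Merging purchases does not increase their cost. The drift update is monotone and satisfies $(P^{-1}+Q)^{-1}\preceq P$. By induction, the precision in each kept round does not decrease. Applying (22) to this $k$-round schedule, at any budget $b>0$, gives

$$
\sum_{t=1}^n\min\{v_t,c\}\ge(n-k)c+kL(b)+\lambda_b(bk-Bn)-C_b.
$$

Choose horizons along which the average loss tends to its lower limit and $k/n$ tends to some $\varphi$. If $\varphi>0$, taking $b=B/\varphi$ bounds that limit below by (8). If $\varphi=0$, the limit is $c$, which is also at least (8).

**Attainment.** After $i\le j$ active rounds of epoch $j$, the policy has spent at most $Bi/\varphi$ in that epoch. This is at most $B\big(i+(1/\varphi-1)j\big)$, so the policy is feasible.

Each sufficiently long active phase makes its first purchase after a fixed number of rounds, each of which costs at most $c$. That purchase raises the precision above a fixed positive multiple of $M$. By monotonicity and the contraction bounds in Appendices G and H, the active phase has loss at most $jL(B/\varphi)+O(\sqrt j)$. Each idle round costs at most $c$. Summing over epochs gives the average loss (8). ∎
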